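# Splitting a Mallows Model into Sharper Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a single Mallows model with parameter $q$ is exactly a mixture of Mallows models with a smaller parameter $p$, for every number of elements. A Gaussian can be split in this way into Gaussians of any smaller variance. We show that the pieces of a Mallows model must be *exponentially* sharper: up to absolute constants, the threshold is $p/(1-p)\asymp\ln\frac1{1-q}$. As $q\to0$ the threshold is $p\sim0.3092\ldots\times q$, where the constant comes from the partial theta function. We then prove that splitting is the only obstacle to a strong form of identifiability. If no splitting is possible within a range of parameters, then a mixture of $k$ models from that range, on at least a constant times $k$ elements, differs from every other mixture from that range, *with any number of components*.

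## 1 Introduction

The Mallows model $\mathcal M_n(\phi,\pi)$ [1] describes a population that shares one central ranking $\pi$ of $n$ elements. Each member reports a ranking $\sigma$ with probability proportional to $\phi^{d(\sigma,\pi)}$, where $d$ is the Kendall-Tau distance. We call $\phi/(1-\phi)$ the *width* of the model. As $n\to\infty$, it is the expected number of places by which the top element drops.

A population with several groups is modeled by a mixture, and it is important to know whether the data determine the groups. Awasthi, Blum, Sheffet and Vijayaraghavan [2] proved that they do for two components with unknown and possibly different parameters, and gave a polynomial time algorithm. Liu and Moitra [3] extended identifiability to $k$ components when $n\ge10k^2$. For a common parameter, Mao and Wu [4] reduced the sample size to order $\log n$. These results compare the true mixture with rivals that also have few components. If all components share a known parameter, no bound on their number is needed, by a determinant formula of Zagier [5]. Chierichetti, Dasgupta, Kumar and Lattanzi [6] obtained this independently, and showed that identifiability can fail once that assumption is dropped and exponentially many components are allowed.

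This leaves a basic question about even one component. *When can a homogeneous, noisy population be imitated exactly by a heterogeneous population of more accurate voters?* We say that $p$ *refines* $q$ if, for every $n$, the model $\mathcal M_n(q,\mathrm{id})$ is a mixture of models $\mathcal M_n(p,\pi)$. To our knowledge, the range of such pairs has not been studied.

**Informal Theorem.** *The largest width of a parameter $p<q$ that refines $q$ is $\Theta(\ln(1+\text{width of }q))$. If no parameter in $[a,b]$ refines a larger one in $[a,b]$, then a mixture of $k$ Mallows models with parameters in $[a,b]$ is identifiable among all mixtures with parameters at least $a$, once $n\ge k\,n_0(a,b)$. Otherwise this fails even for $k=1$.*

**Intuition, and Why It Fails.** The Mallows model is often viewed as the Gaussian of rankings. A Gaussian is a mixture of Gaussians of any smaller variance, and this is a main source of non-identifiability in infinite mixtures [7, 8]. On two elements Mallows models behave in the same way. On three elements, however, the reversed ranking needs a negative weight whenever $p$ is slightly below $q$. With more elements the restriction becomes much stronger. A model of large width $W$ can be split into models of width $c\ln W$, but not into models of width $C\ln W$, and $O(\log W)$ elements already show this.

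**Adding noise to a ranking.** Given a sample from $\mathcal M_n(p,\pi)$ with $\pi$ unknown, can one perturb it into a sample from $\mathcal M_n(q,\pi)$? This is possible for all $n$ exactly when $p$ refines $q$ (Remark 2.4). Hence, in Blackwell's order on experiments [9], a voter of width $C\ln W$ does not dominate a voter of width $W$.

**Overview of Techniques.** By Zagier's theorem there is always a unique *signed* mixture, so the problem is to decide the signs of $n!$ weights. The weights satisfy a recursion over the ways of cutting a ranking in two. It is a form of the inversion identities for Zagier's matrix due to Bożejko and Speicher [10] and Meljanac and Svrtan [11].

To prove positivity for all $n$ at once, we compare the recursion with two solvable limits, $q=1$ and $q=0$. The comparison is an induction on ratios, in the spirit of proofs of the local lemma [12]. The limit $q=0$ leads to the partial theta function, which we handle with an identity of Heine, following Sokal [13].

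For the exponential obstruction we follow two elements that are adjacent in the central ranking. If all weights were nonnegative, a certain analytic function would be bounded on a circle and exponentially small on an arc of it. It would then be exponentially small at the center, and a direct computation shows that it is not.

For identifiability we use the block test functions of [3]. We apply them to many blocks at once, so that a rival component averages to a mixture with a single parameter. This reduces rivals with arbitrary parameters to the refinement question.

**Organization.** Section 2 defines the weights and lists their properties, which are proved in Section 4. Section 3 states the results. Sections 5 and 6 establish when splitting is possible and when it is not. Section 7 treats identifiability, and Section 8 assembles the proofs of the two threshold theorems.

## 2 Notations and Properties of the Mixing Weights

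For $\phi\in(0,1]$, the model $\mathcal M_n(\phi,\pi)$ gives $\sigma$ probability $\phi^{d(\sigma,\pi)}/Z_{[n]}(\phi)$, where $Z_{[n]}(\phi)=\prod_{i=1}^n(1+\phi+\dots+\phi^{i-1})$. We write $\pi|_S$ for the ranking that $\pi$ induces on $S$. Throughout,
$$\delta=1-p,\qquad \epsilon=1-q,\qquad r=p/q,\qquad s=pq .$$
Let $[i]=(1-p^i)/(1-p)$, $[n]!=Z_{[n]}(p)$, ${k\brack i}=\frac{[k]!}{[i]!\,[k-i]!}$ and $(x;p)_k=\prod_{i=0}^{k-1}(1-xp^i)$. We use the classical identities [14]
$$\sum_{j\ge0}\frac{(-z)^jp^{\binom j2}}{(p;p)_j}=(z;p)_\infty,\qquad \sum_{j\ge0}\frac{(x;p)_j}{(p;p)_j}z^j=\frac{(xz;p)_\infty}{(z;p)_\infty}\quad(|z|<1),\tag{1}$$
$$\sum_{i=0}^k(-1)^ip^{\binom i2}{k\brack i}x^{k-i}y^i=\prod_{i=0}^{k-1}(x-p^iy).\tag{2}$$

**Fact 2.1** (Zagier [5]). For $0<p<1$, the $n!\times n!$ matrix $(p^{d(\pi,\sigma)})$ is invertible.

It is useful to allow ties in the central ranking. Give each element an integer *level*. A ranking then spells a *word* $w$ of levels. Let $\mathrm{inv}(w)$ count the pairs $i<j$ with $w_i>w_j$, and let $w^R$ be the reversed word. The notation $3^k$ means $k$ copies of the letter $3$.

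**Definition 2.2** [Weights]. Let $\nu=\nu_{p,q}$ be the unique solution of
$$\sum_\pi \nu(\pi)\,p^{d(\pi,\sigma)}=q^{\mathrm{inv}(\sigma)}\quad\text{for all rankings }\sigma .\tag{3}$$
By uniqueness, $\nu(\pi)$ depends only on the word of $\pi$, and only on the relative order of its letters. Put $h(w)=q^{-\mathrm{inv}(w)}\nu(w)$. Thus $h=1$ on words of length at most one, and $h(3^k)=1/[k]!$.

**Lemma 2.3.**

1. For a permutation $u$ of $1,\dots,n-1$, we have $\nu(u)=\sum_\pi p^{\,n-\mathrm{pos}_\pi(n)}\nu(\pi)$, where $\pi$ ranges over the ways of inserting $n$ into $u$.
2. $\mathcal M_n(q,\mathrm{id})$ is a mixture of models with parameter $p$ if and only if $\nu\ge0$ on the permutations of $1,\dots,n$. In that case $\nu\ge0$ on all words of length at most $n$, including those with ties.
3. Let $\lambda(v)=p^{\binom{|v|}2}q^{\mathrm{inv}(v^R)-\mathrm{inv}(v)}$. For every nonempty word $w$,
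$$\sum_{w=uv}(-1)^{|v|}\,h(u)\,\lambda(v)\,h(v^R)=0,\tag{4}$$
where $u$ or $v$ may be empty.

Solving (4) for the pair $12,21$ and then for the pair $123,321$ gives
$$\nu(21)=\frac{q-p}{1-p^2},\qquad \nu(321)=\frac{q^2(q-p)\,J}{(1-p^2)(1-p^6)},\qquad J=1-r-r^2+p^2(1+r-r^2).\tag{5}$$
For $p<q$, expanding $J$ about $r=1$ gives
$$J\le4(1-r)-(1-p^2).\tag{6}$$

**Remark 2.4.** Let $A_\phi$ be the symmetric matrix whose rows are the models $\mathcal M_n(\phi,\pi)$. By relabeling the elements, a splitting gives $A_q=NA_p$ with $N$ doubly stochastic. Transposing gives $A_q=A_pN^T$, which is a way of adding noise. Conversely, transposing a stochastic factorization $A_q=A_pN'$ gives a splitting.

## 3 Overview of the Results

**Theorem 3.1** (Exponential gap). There are absolute constants $c,C>0$ with the following property. Let $0<p<q<1$ and $\Lambda=\ln\frac1{1-q}$.

1. If $\frac p{1-p}\le c\Lambda$, then $p$ refines $q$.
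2. If $\frac p{1-p}\ge C\Lambda$, then $p$ does not refine $q$. In fact, for every $n\ge3+C\Lambda$, the model $\mathcal M_n(q,\mathrm{id})$ is not a mixture of models with parameter $p$.

At low noise we determine the constant. The partial theta function is
$$f_r(z)=\sum_{j\ge0}(-z)^jr^{\binom j2}.$$
It is known to have a double zero at $z_*=2.32037\ldots$ when $r=r_*=0.3092493386\ldots$; see [15] and [13, Section 7].

**Theorem 3.2** (Low noise). For every $\eta>0$ there is $q_0>0$ such that the following holds for $0<p<q\le q_0$. If $p\le(r_*-\eta)q$, then $p$ refines $q$. If $p\ge(r_*+\eta)q$, then it does not.

**Theorem 3.3** (Identifiability against any number of components). Let $0<a\le b<1$, and suppose that there is no pair $a\le p<q\le b$ in which $p$ refines $q$. Then there is $n_0=n_0(a,b)$ such that the following holds for all $k$ and all $n\ge kn_0$. If $q_1,\dots,q_k\in[a,b]$ and
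$$\sum_{i=1}^kw_i\,\mathcal M_n(q_i,\pi_i)=\int\mathcal M_n(p,\pi)\,d\mu(p,\pi)$$
for mixing weights $w_i$ and a probability measure $\mu$ on $[a,1]\times S_n$, then $\mu$ is the measure that places mass $w_i$ at $(q_i,\pi_i)$.

The hypothesis is also necessary, since a refining pair is a counterexample with $k=1$ for every $n$. It holds in each of the following cases:

- $\frac a{1-a}\ge C\ln\frac1{1-b}$, by Theorem 3.1. Here the allowed widths may range from $W$ to $e^{W/C}-1$.
- $b$ is small enough and $b/a\le3.23$, by Theorem 3.2. For small $b$ it fails when $b/a\ge3.24$.
- $4(b-a)<b(1-b^2)$, by (5) and (6). So every parameter has a neighborhood in which the theorem applies.

In the setting of Theorem 3.3, maximum likelihood over *all* mixing measures on $[a,1]\times S_n$ is consistent, with no penalty and no knowledge of $k$. Indeed, the sample space is finite, so the fitted distribution converges to the true one. Every limit point of the fitted mixing measures therefore equals the true mixing measure.

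## 4 Properties of the Mixing Weights

*Proof of Lemma 2.3.* Divide the elements into two sets $U$ and $U'$. Let $x(\pi)$ count the pairs in which $\pi$ ranks an element of $U'$ before an element of $U$. Restrict (3) to the rankings $\sigma$ that list all of $U$ first. For these,
$$d(\pi,\sigma)=x(\pi)+d(\pi|_U,\sigma|_U)+d(\pi|_{U'},\sigma|_{U'}).$$
Applying Fact 2.1 on $U$ and on $U'$, we get for all rankings $u$ of $U$ and $u'$ of $U'$
$$q^{\mathrm{inv}(uu')}h(u)h(u')=\sum_{\pi:\ \pi|_U=u,\ \pi|_{U'}=u'}\nu(\pi)\,p^{x(\pi)}.\tag{7}$$
Part 1 is the case $U'=\{n\}$.

For part 2, the only possible mixing weights are $\nu(\pi)Z_{[n]}(p)/Z_{[n]}(q)$, and they sum to one. By part 1, nonnegativity passes to shorter permutations. Summing $q^{\mathrm{inv}(\sigma)}$ over all ways of breaking the ties between levels multiplies it by a positive constant independent of $\sigma$. So the weight of a word with ties is a positive combination of weights of permutations.

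For part 3, view $w$ as a ranking. For each cut $w=uv$, apply (7) with $u'=v^R$ and multiply by $(-1)^{|v|}p^{\binom{|v|}2}$. The left side becomes $q^{\mathrm{inv}(w)}$ times the term of (4). On the right side, $x(\pi)+\binom{|v|}2=d(\pi,w)$.

After summing over the cuts, the coefficient of $\nu(\pi)p^{d(\pi,w)}$ is $\sum(-1)^{|v|}$, taken over the cuts for which the positions in $\pi$ increase along $u$ and decrease along $v$. In such a cut, the last element of $\pi$ either ends $u$ or begins $v$, and moving it across gives another such cut. So there are either no such cuts or exactly two, of opposite signs. ∎

## 5 Splitting a Model

In this section words have no ties, so $\lambda(v)=r^{\mathrm{inv}(v)}s^{\mathrm{inv}(v^R)}$. For $|w|=n\ge2$, the equations (4) for $w$ and $w^R$ form a system in $h(w),h(w^R)$ with determinant $1-(rs)^{\binom n2}$. Hence (4) defines $h(w)$ as a continuous function of $(r,s)\in[0,1)^2$.

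We multiply functions on words by the rule $(FG)(w)=\sum_{w=uv}F(u)G(v)$, and $F^{-1}$ denotes the inverse for this product. If $H(w)=x^{|w|}h(w)$ for some $x>0$, then (4) says that
$$H^{-1}(v)=(-1)^{|v|}\lambda(v)H(v^R).$$
Let $w^-$ be $w$ without its last letter.

### 5.1 A Stability Lemma

**Lemma 5.1.** Let $K,B\ge1$, let $\theta,\bar r\in(0,1)$, and put $\tau=(1-\theta)/2$. Let $G$ be a positive function on words with $G(\emptyset)=1$. Suppose that for all $t$ and all nonempty $u$:

(a) $G(u^-)\le BG(u)$, $\;G(u)\le KB^{|u|}$, and $|G^{-1}(u)|\le K\bar r^{\binom{|u|}2}$;

(b) $\left|\dfrac{G(t)G(u)}{G(tu)}-\dfrac{G(t)G(u^-)}{G(tu^-)}\right|\le K\theta^{|u|}$.

Let $r,s\in[0,\bar r]$, let $H$ be as above, and put $E=H^{-1}-G^{-1}$ and $e_j=\max_{|v|=j}|E(v)|$. If for some $L\ge1$
$$\sum_{j=1}^L(2B)^je_j+\frac{2K^2}{1-\bar r}\sum_{j>L}(8B^2)^j\,\bar r^{\binom j2}\le\frac{\tau^2}K,\tag{8}$$
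then $h(w)>0$ for all $w$.

*Proof.* Let $Y(w)=H(w)/G(w)$. We prove $|Y(w)-Y(w^-)|\le\tau Y(w^-)$ by induction on $n=|w|$.

By the inductive hypothesis, $0<H(u)\le K(2B)^{|u|}$ for $|u|<n$. For $2\le|v|=j\le n$, equation (4) therefore gives
$$|H(v)|\le\bar r\,|H(v^R)|+(j-1)K^2(2B)^j .$$
Taking the maximum over $v$ yields $|H(v)|\le K^2(4B)^j/(1-\bar r)$. Hence $e_j\le2K^2(4B)^j\bar r^{\binom j2}/(1-\bar r)$, and (8) implies
$$\sum_{j\le n}(2B)^je_j\le\tau^2/K .$$

Apply the identity $H=G-HEG$ to $w$ and to $w^-$. This gives
$$Y(w)-Y(w^-)=-\sum_{w=tvu,\ v\ne\emptyset}H(t)E(v)\left[\frac{G(u)}{G(w)}-\frac{G(u^-)}{G(w^-)}\right],$$
where the second fraction is omitted when $u$ is empty. By (b), the bracket is at most $K\theta^{|u|}/G(tv)$ in absolute value. By (a) and the inductive hypothesis,
$$\frac{H(t)}{G(tv)}\le B^{|v|}Y(t)\le(2B)^{|v|}(1-\tau)^{-|u|}\,Y(w^-).$$
Finally, $\sum_{i\ge0}(\theta/(1-\tau))^i\le1/\tau$. So the whole sum is at most $K\cdot\frac{\tau^2}K\cdot\frac1\tau\,Y(w^-)=\tau Y(w^-)$ in absolute value. ∎

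### 5.2 High Noise

**Lemma 5.2.** There is an absolute constant $C_1$ such that $p$ refines $q$ whenever $\epsilon\le e^{-C_1/\delta}$.

*Proof.* Let $H(w)=\delta^{-|w|}h(w)$ and $G(w)=g_{|w|}$, where $g_n=1/(p;p)_n$. By (1), $G^{-1}(v)=(-1)^jp^{\binom j2}g_j$ for $|v|=j$. The sequence $g_n$ increases, and
$$\ln g_\infty=\sum_{k\ge1}\frac{p^k}{k(1-p^k)}\le\sum_{k\ge1}\frac1{k^2\delta}\le\frac2\delta .$$
Take $K=e^{2/\delta}$, $B=1$, $\theta=p$ and $\bar r=e^{-\delta/2}$. For large $C_1$ we have $q\ge\sqrt p$, so $r,s\le\bar r$. Condition (a) is immediate. With $|t|=i$ and $|u|=j$, the quantity in (b) equals
$$\frac{g_ig_j}{g_{i+j}}\Big(1-\frac{1-p^j}{1-p^{i+j}}\Big)\le Kp^j .$$

Let $L=\lceil14/\delta\rceil\le15/\delta$. For $j>L$ we have $8^j\bar r^{\binom j2}\le e^{-j}$, and also $1-\bar r\ge\delta/4$. So the second term of (8) is at most $(8/\delta)e^{-10/\delta}\le\tau^2/(2K)$. It remains to bound $e_j$ for $j\le L$.

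Let $\Delta_n=\max_{|w|=n}|H(w)-g_n|$ and $\epsilon'=\epsilon L^2\le1$. Since $|q^{\pm k}-1|\le\epsilon'$ for $0\le k\le L^2/2$,
$$e_j\le\bar r^{\binom j2}\Delta_j+\epsilon'g_j\qquad(j\le L).\tag{9}$$
Also $\Delta_0=\Delta_1=e_1=0$. Put $V=2000/\delta$ and $M_n=(V^n/n!)^2$. We claim that
$$\Delta_n\le(16\epsilon'/\delta)\,M_n\qquad(n\le L).\tag{10}$$
For large $C_1$ the right side is at most $(16\epsilon'/\delta)e^{2V}\le1$. So in proving (10) by induction we may assume $|H(t)|\le2g_{|t|}$ for $|t|<n$.

Let $T=16/\delta$. Since $1-p^k\ge k\delta/(1+k\delta)$, we have $g_i\le T^i/i!$ for $i\le L$. Let $n\ge2$ and $N=\binom n2$. The identity $H-G=-HEG$ and (9) give
$$(1-\bar r^N)\Delta_n\le2\epsilon'\,\frac{(3T)^n}{n!}+2\sum_{i=1}^{n-2}\bar r^{\binom{n-i}2}\Delta_{n-i}\,\frac{(2T)^i}{i!}.$$
The first term is at most $2\epsilon'M_n$. For the second, we use
$$\bar r^{\binom{n-i}2}\le\bar r^{N-in}\le\bar r^Ne^{7.5i},\qquad M_{n-i}\le M_n(n/V)^{2i},\qquad e^{7.5}\cdot\frac{2Tn^2}{V^2}\le\frac{\delta N}8,$$
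where the last bound uses $n^2\le4N$. The second term is thus at most
$$\frac{16\epsilon'}\delta M_n\cdot2\bar r^N\big(e^{\delta N/8}-1\big)\le\frac{16\epsilon'}\delta M_n\cdot\frac{1-\bar r^N}2,$$
because $e^{y/4}-1\le(e^y-1)/4$. As $1-\bar r^N\ge\delta/4$, this proves (10).

By (9) and (10), the first term of (8) is at most $\epsilon\,e^{O(1/\delta)}$. This is below $\tau^2/(2K)$ for large $C_1$, and Lemma 5.1 applies. ∎

### 5.3 Low Noise

Define $D_n(r)$ by $1/f_r(z)=\sum_nD_n(r)z^n$. When $s=0$, the factor $\lambda(v)$ vanishes unless $v$ is decreasing. Then (4) gives $h=1$ on increasing words, and by induction
$$h(w)=\prod_iD_{n_i}(r)\qquad(s=0),\tag{11}$$
where the $n_i$ are the lengths of the maximal decreasing runs of $w$.

**Lemma 5.3.**

1. If $0\le r<r_*$, there are $\xi\ge1$ and $\theta\in(0,1)$ such that $d_n=\xi^nD_n(r)$ is nondecreasing, $d_0=1$, and $d_n=d_\infty-O(\theta^n)$ with $d_\infty<\infty$.
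2. If $r_*<r\le2/3$, then $D_n(r)<0$ for some $n$.

*Proof.* Heine's identity, in the form [13, (3.1)], states that
$$f_r(z)=(r;r)_\infty(rz;r)_\infty\big(\Phi_r(z)-z\big),\qquad\Phi_r(z)=1+\sum_{n\ge1}\frac{r^n}{(r;r)_n(rz;r)_{n-1}} .$$
On $|z|<1/r$ the first two factors do not vanish, and $\Phi_r$ is a power series with nonnegative coefficients. For fixed $z\ge0$ in this range, $\Phi_r(z)$ is strictly increasing in $r$. Since $z_*<1/r_*$ is a double zero, convexity gives $\Phi_{r_*}(z)\ge z$ on $[0,1/r_*)$, with equality at $z_*$.

Let $r<r_*$. Then $\Phi_r(z_*)<z_*$, so $\Phi_r(\xi)=\xi$ for some $\xi\in[1,z_*)$. The series $\Psi(z)=(\Phi_r(z)-\xi)/(z-\xi)$ has nonnegative coefficients, and $\Psi(z_*)<1$. Since $\Phi_r(z)-z=(\xi-z)(1-\Psi(z))$, we obtain
$$1/f_r(z)=Q(z)/(1-z/\xi),$$
where $Q=\sum_kQ_kz^k$ has nonnegative coefficients and converges at $z_*$. Thus $d_n=\sum_{k\le n}Q_k\xi^k$, and part 1 holds with $\theta=\xi/z_*$.

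Let $r>r_*$. Then $f_r>0$ on $[0,1/r)$, and
$$f_r(1/r)=r^2-r^5+r^9-\dots\ge r^2-r^5>0 .$$
Suppose that all $D_n\ge0$. By Pringsheim's theorem, $\sum_n D_nz^n$ converges at $1/r$. As $D_0=D_1=1$ and $D_2=1-r$, we get $1/f_r(1/r)\ge1+r^{-2}$. Hence $(1-r^3)(1+r^2)\le1$, that is, $r+r^3\ge1$. This is false for $r\le2/3$. ∎

**Lemma 5.4.** For every $r_0<r_*$ there is $s_0>0$ such that $p$ refines $q$ whenever $r\le r_0$ and $s\le s_0$.

*Proof.* Fix $r_1\in[0,r_0]$ and let $G$ be the function (11) at $r_1$. By Lemma 5.3, condition (a) holds with $B=\xi d_\infty$ and $\bar r=1/2$.

The difference in (b) vanishes unless $u$ is a single decreasing run that continues the last run of $t$. In that case let these runs have lengths $j$ and $i$. The difference is then
$$d_i\left|\frac{d_j}{d_{i+j}}-\frac{d_{j-1}}{d_{i+j-1}}\right|=O(\theta^j),$$
uniformly in $i$. So (b) holds for some $K$.

Take $H=h$, and choose $L$ so that the second term of (8) is at most $\tau^2/(2K)$. The first term tends to zero as $(r,s)\to(r_1,0)$, by continuity. So Lemma 5.1 applies on a neighborhood of $(r_1,0)$. Compactness of $[0,r_0]$ finishes the proof. ∎

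## 6 The Exponential Obstruction

In this section $p<q$, the integer $m\ge4$ is even, and $N=\binom m2$. We bound the weight of the word
$$\gamma=1\,3^{m-2}\,1$$
in two ways. The lower bound is unconditional. The upper bound assumes that a splitting exists.

### 6.1 Computing One Weight

Let $U,U'$ be independent, each equal to $p^j$ with probability
$$\frac{(s;p)_\infty}{(p^2;p)_\infty}\cdot\frac{(r;p)_j}{(p;p)_j}\,s^j\qquad(j\ge0).$$
Since $r<1$ and $rs=p^2$, identity (1) shows that this is a probability distribution, and that
$$\mathbf E\,U^k=\frac{(s;p)_k}{(p^2;p)_k},\qquad\mathbf E\,(rU;p)_k=\frac{(r;p)_k}{(p^2;p)_k}.\tag{12}$$
The second formula uses $(r;p)_j(rp^j;p)_k=(r;p)_k(rp^k;p)_j$.

**Lemma 6.1.** $\displaystyle(1+p^N)\,[m-2]!\;h(\gamma)=\mathbf E\prod_{i=0}^{m-3}(U-rp^iU')$.

*Proof.* Let $x_k=[k]!\,h(1\,3^k)$ and $y_k=[k]!\,h(3^k1)$. Equation (4) for the words $3^k1$ and $1\,3^k$ gives
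$$y_k=\sum_i(-r)^ip^{\binom i2}{k\brack i}x_i,\qquad\sum_j(-1)^jp^{\binom j2}{k\brack j}x_{k-j}=(-s)^kp^{\binom k2}y_k .$$
By (1), the second family of equations is equivalent to $x_k=\sum_i(-s)^ip^{\binom i2}{k\brack i}y_i$. This is the first family with $(x,r)$ and $(y,s)$ exchanged.

Given $x_0=y_0=1$, the solution is unique, since the system for $(x_k,y_k)$ has determinant $1-p^{k(k+1)}$. By (2) and (12), the values
$$x_k=\frac{(s;p)_k}{(p^2;p)_k},\qquad y_k=\frac{(r;p)_k}{(p^2;p)_k}$$
satisfy the first family. That computation uses only $r,s\in(0,1)$ and $rs=p^2$, so they satisfy the second family too. Hence $h(1\,3^k)=\mathbf E\,U^k/[k]!$.

Equation (4) for $\gamma$ reads
$$(1+p^N)h(\gamma)=\sum_{i=0}^{m-2}(-r)^ip^{\binom i2}\,h(1\,3^{m-2-i})\,h(1\,3^i),$$
and (2) completes the proof. ∎

**Lemma 6.2.** There are absolute constants $m_0,\kappa>0$ such that if $m\ge m_0$, $m\delta\le10^{-3}$ and $\epsilon\le2\delta/3$, then $h(\gamma)\ge\kappa e^{-m/400}/[m]!$.

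*Proof.* Let $\eta=10^{-3}$. Along any sequence with $\delta\to0$ and $\epsilon/\delta\to\rho\in[0,2/3]$, formula (12) gives
$$\mathbf E\,U^k\to\prod_{i=1}^k\frac{i+\rho}{i+1}.$$
These are the moments of the $\mathrm{Beta}(1+\rho,1-\rho)$ distribution, which has full support on $[0,1]$. By compactness of $[0,2/3]$, there is an absolute $\kappa_1>0$ such that $\Pr(U>1-\eta)\ge\kappa_1$ and $\Pr(U<\eta)\ge\kappa_1$ for all sufficiently small $\delta$. This applies when $m_0$ is large, since $\delta\le\eta/m_0$.

The product in Lemma 6.1 has an even number of factors, and any two differ by at most $m\delta\le\eta$. So either the product is nonnegative or every factor lies in $[-\eta,\eta]$. When $U>1-\eta$ and $U'<\eta$, every factor exceeds $1-2\eta$. The expectation is therefore at least
$$\kappa_1^2(1-2\eta)^m-\eta^{m-2}\ge\tfrac12\kappa_1^2e^{-m/400}$$
for large $m$. Take $\kappa=\kappa_1^2/4$. ∎

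### 6.2 What a Splitting Would Imply

**Lemma 6.3.** Suppose that $m\delta\le10^{-3}$ and that $\mathcal M_{3m}(q,\mathrm{id})$ is a mixture of models with parameter $p$. Then
$$\epsilon\,h(\gamma)\le90\,m^2e^{m/1000-m/48}/[m]!\,.$$

*Proof.* For $0\le k\le2m$ consider the words $\alpha_k=1\,3^{m-2}\,2\,3^k$ and $\beta_k=2\,3^{m-2}\,1\,3^k$. Put
$$X_k=h(\beta_k)-h(\alpha_k),\qquad W_k=\lambda(\beta_k)h(\beta_k^R)-\lambda(\alpha_k)h(\alpha_k^R).$$
Subtract (4) for $\alpha_k$ from (4) for $\beta_k$. A cut that separates the letters $1$ and $2$ contributes equally to both. What remains is
$$\sum_{j=0}^k\frac{(-1)^jp^{\binom j2}}{[j]!}X_{k-j}=(-1)^{k+1}W_k .\tag{13}$$

*Bounding the terms.* By Lemma 2.3, $\nu\ge0$ on words of length $n\le3m$. Summing (3) over $\sigma$ gives $\sum_\pi\nu(\pi)\le n!/[n]!$. A word with $n-2$ equal letters is spelled by at least $(n-2)!$ rankings, so its weight is at most $n^2/[n]!$.

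For $w\in\{\alpha_k,\beta_k\}$ we have $q^{-\mathrm{inv}(w)}\le p^{-m}\le2$. Thus $0\le h(w)\le2\nu(w)$ and $0\le\lambda(w)h(w^R)\le2\nu(w^R)$. Since $[m+k]!\ge[m]!\,[m]^k$, we obtain
$$[m]^k|X_k|\le K,\qquad[m]^k|W_k|\le K,\qquad\text{where }K=18m^2/[m]!\,.$$

*An analytic function.* Define the entire function
$$F(\zeta)=\big((1-p^m)\zeta;p\big)_\infty\sum_{k=0}^{2m}[m]^kX_k\zeta^k .$$
By (1) and (13), its $k$-th Taylor coefficient is $\pm[m]^kW_k$ for $k\le2m$. On $|\zeta|=1$ we have $|F|\le e^m(2m+1)K$, and this bounds the later coefficients. Hence on the circle $|\zeta|=1/2$,
$$|F(\zeta)|\le2K+(e/4)^m(2m+1)K\le5K .$$
If $|y|\le1/2$ and $|\arg y|\le\pi/3$, then $|1-y|\le\exp(-\mathrm{Re}\,y+|y|^2/2)\le e^{-|y|/4}$. So on the third of the circle where $|\arg\zeta|\le\pi/3$,
$$|F(\zeta)|\le2Ke^{-[m]/8}.$$
The function $\ln|F|$ is subharmonic, and $[m]\ge m/2$. Therefore
$$|W_0|=|F(0)|\le5Ke^{-m/48}.$$

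*Returning to $\gamma$.* Equation (13) with $k=0$ gives $W_0=h(\alpha_0)-h(\beta_0)$. Since $\alpha_0^R=\beta_0$, the definition of $W_0$ gives $p^{-N}W_0=h(\alpha_0)/q-qh(\beta_0)$. Breaking the tie between the two letters $1$ of $\gamma$ gives $(1+q)h(\gamma)=h(\alpha_0)+qh(\beta_0)$. Together,
$$(1/q-q)\,h(\gamma)=(p^{-N}-1)\,W_0 .$$
The lemma follows because $1/q-q\ge\epsilon$ and $p^{-N}\le e^{m/1000}$. ∎

## 7 Identifying a Mixture

We now assume the hypothesis of Theorem 3.3. Constants in this section depend only on $a$ and $b$. We view distributions as vectors, with the Euclidean norm.

We use the following observation from [3]. Let $S_1,\dots,S_R$ be disjoint sets of elements. Their *block event* is that $\sigma$ lists first $S_1$, then $S_2$, and so on, followed by all remaining elements. Under $\mathcal M_n(p,\pi)$ this event has positive probability. Conditioned on it, the rankings $\sigma|_{S_i}$ are independent with laws $\mathcal M(p,\pi|_{S_i})$, because the pairs from different blocks contribute a constant to $d(\sigma,\pi)$.

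### 7.1 A Test for One Component

**Lemma 7.1.** There are $m\ge3$ and $c_2>0$ such that for all $q\in[a,b]$ and $p\in[a,1]$, every mixture $x$ of models $\mathcal M_m(p,\pi)$ satisfies $\|x-\mathcal M_m(q,\mathrm{id})\|\ge c_2|p-q|$.

*Proof.* Suppose that $p\ge q$, and let $\sigma$ be an adjacent transposition. Then $x(\sigma)-p\,x(\mathrm{id})\ge0$, whereas the same expression for $\mathcal M_m(q,\mathrm{id})$ equals $(q-p)/Z_{[m]}(q)$. This settles the case for any $m$.

Suppose that $p<q$. The coordinates of a vector in the basis $\{\mathcal M_m(p,\pi)\}_\pi$ are linear functionals, bounded uniformly for $p\in[a,b]$. So it suffices to find $m$ with $\min_{\pi\in S_m}\nu(\pi)\le-c'(q-p)$ for a constant $c'>0$.

When $q-p$ is below a small constant, this holds for each fixed $m\ge3$ by (5), (6) and Lemma 2.3(1). The remaining pairs $(p,q)$ form a compact set. By hypothesis, it is covered by the open sets $\{\min_{S_m}\nu<0\}$, which increase with $m$. So one $m$ serves for all these pairs, and the minimum is bounded away from zero. ∎

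**Lemma 7.2.** For each $q\in[a,b]$ there is a function $\ell$ on $S_m$ with mean zero under $\mathcal M_m(q,\mathrm{id})$ such that, for all $p\in[a,1]$ and all $\pi$,
$$\mathbf E_{\mathcal M_m(p,\pi)}\,\ell\ge\tfrac12\mathbf 1[\pi\ne\mathrm{id}]-C_2(p-q)^2 .$$

*Proof.* Let $\dot\nu(\pi)=\partial_t\,\nu_{q,t}(\pi)$ at $t=q$. By (5), $\dot\nu(21)\ge1$ and $\dot\nu(321)\le-a^2$. Differentiating Lemma 2.3(1) and iterating it, we find permutations $\pi_\pm\ne\mathrm{id}$ in $S_m$ with $\dot\nu(\pi_+)\ge1/m!$ and $\dot\nu(\pi_-)\le-a^2/m!$.

We can therefore choose $g$ with $g(\mathrm{id})=0$, with $1\le g\le O(1)$ elsewhere, and with $\sum_\pi g(\pi)\dot\nu(\pi)=0$. By Fact 2.1 there is a uniformly bounded $\ell$ with $\mathbf E_{\mathcal M_m(q,\pi)}\ell=g(\pi)$ for all $\pi$.

For $\pi=\mathrm{id}$, the expectation at parameter $p$ is
$$\frac{Z_{[m]}(q)}{Z_{[m]}(p)}\sum_{\pi'} g(\pi')\,\nu_{q,p}(\pi').$$
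It vanishes at $p=q$ together with its derivative in $p$, and its second derivative is uniformly bounded. For $\pi\ne\mathrm{id}$, the expectation is at least $1-O(|p-q|)\ge\frac12-O((p-q)^2)$. ∎

**Lemma 7.3.** There is $n_0$ such that for each $q\in[a,b]$ some function $f$ on $S_{n_0}$ has the following properties. Its mean under $\mathcal M_{n_0}(p,\pi)$ is nonnegative for all $p\in[a,1]$ and all $\pi$. The mean is positive when $p\ne q$, and it is zero at $(q,\mathrm{id})$.

*Proof.* Let $n_0=mR$, with $R$ chosen below. Divide the elements into $R$ blocks of size $m$, and identify each block with $\{1,\dots,m\}$ in increasing order. Let $\sigma_i$ be the ranking of block $i$, let $e_{\sigma_i}$ be its indicator vector, and let $x^*=\mathcal M_m(q,\mathrm{id})$. Set $f=0$ outside the block event. On the block event, set
$$f=\frac1R\sum_i\ell(\sigma_i)+\frac A{R(R-1)}\sum_{i\ne j}\langle e_{\sigma_i}-x^*,\,e_{\sigma_j}-x^*\rangle .$$
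Its mean at $(q,\mathrm{id})$ is zero.

For general $(p,\pi)$, let $y_i$ be the conditional law of $\sigma_i$ minus $x^*$, and let $\bar y$ be the average of the $y_i$. Let $\vartheta$ be the fraction of blocks on which $\pi$ is not increasing. The average of the conditional laws is a mixture with the single parameter $p$. So Lemma 7.1 gives $\|\bar y\|\ge c_2|p-q|$. Also
$$\frac1R\sum_i\|y_i\|^2\le2\vartheta+C_3(p-q)^2 .$$
Since $\sum_{i\ne j}\langle y_i,y_j\rangle=R^2\|\bar y\|^2-\sum_i\|y_i\|^2$, the conditional mean of $f$ is at least
$$\frac\vartheta2+(Ac_2^2-C_2)(p-q)^2-\frac A{R-1}\big(2\vartheta+C_3(p-q)^2\big).$$
With $A=(C_2+2)/c_2^2$ and $R-1\ge A\max\{4,C_3\}$, this is at least $(p-q)^2$. ∎

### 7.2 Proof of Theorem 3.3

We may assume that the pairs $(q_i,\pi_i)$ are distinct. Take any disjoint sets $S_1,\dots,S_k$ of size $n_0$. On $S_i$, let $f_i$ be the function of Lemma 7.3 for $q_i$, relabeled so that $\pi_i|_{S_i}$ plays the role of the identity. Let $g_i(p,\pi)$ be its mean under $\mathcal M(p,\pi|_{S_i})$.

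Consider the test function that equals $\prod_if_i(\sigma|_{S_i})$ on the block event and zero elsewhere. Its mean under $\mathcal M_n(p,\pi)$ is a positive multiple of $\prod_ig_i(p,\pi)$. This is nonnegative, and it vanishes at each true component. Hence
$$\prod_ig_i(p,\pi)=0\quad\text{for $\mu$-almost every }(p,\pi).\tag{14}$$
In particular, $\mu$ is supported on the finite set $\{q_1,\dots,q_k\}\times S_n$.

Fix $(q,\pi^\circ)$ in this set, and let $I=\{i:q_i=q\}$. Choose the sets $S_i$ so that $T=\bigcup_{i\in I}S_i$ contains a pair on which $\pi^\circ$ and $\pi_i$ disagree, for each $i\in I$ with $\pi_i\ne\pi^\circ$. By Fact 2.1 there is a function $\psi$ on rankings of $T$ whose mean under $\mathcal M(q,u)$ is $\mathbf 1[u=\pi^\circ|_T]$.

Now use the test function $\psi(\sigma|_T)\prod_{i\notin I}f_i(\sigma|_{S_i})$, supported on the block event of $T$ and these sets. Consider a component $(p,\pi)$ of either mixture.

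- If $p\ne q$, then $g_i>0$ for $i\in I$. So $\prod_{i\notin I}g_i=0$, by (14) or by construction, and the mean of the test is zero.
- If $p=q$, then $\prod_{i\notin I}g_i>0$. The mean is positive when $\pi|_T=\pi^\circ|_T$, and zero otherwise.

If $(q,\pi^\circ)$ is not a true component, the test has mean zero under the true mixture, so $\mu$ gives $(q,\pi^\circ)$ no mass. Thus $\mu$ is supported on the $k$ true components. If $(q,\pi^\circ)=(q_i,\pi_i)$, then it is the only one of these at which the mean is nonzero. So $\mu$ gives it mass $w_i$. ∎

## 8 Wrapping up the Proofs

*Proof of Theorem 3.1.* For part 1, take $c\le1/(2C_1)$. If $\Lambda\ge2C_1$, then $1/\delta\le1+c\Lambda\le\Lambda/C_1$, and Lemma 5.2 applies. If $\Lambda<2C_1$, then $\Lambda\le q/(1-q)\le e^{2C_1}q$. So $s\le r\le ce^{2C_1}$, and Lemma 5.4 with $r_0=1/4$ applies when $c$ is small enough.

For part 2, let $C$ be large. Since $\Lambda\ge q>p$, the hypothesis gives $\delta\le1/C$. It also gives $\Lambda\delta\le1/C$, and $\epsilon<\delta$ gives $\Lambda\ge\ln C$.

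If $\epsilon>2\delta/3$, then $1-r\le\delta/(3p)$. By (6), $J\le\delta\big(\frac4{3p}-1-p\big)<0$. So $\nu(321)<0$, and there is no splitting for any $n\ge3$.

If $\epsilon\le2\delta/3$, choose an even $m\in[200\Lambda,200\Lambda+2]$. For large $C$ we have $m\ge m_0$, $m\delta\le10^{-3}$ and $3m\le C\Lambda$. Suppose there were a splitting for some $n\ge3m$. By Lemma 2.3 there would be one for $n=3m$, and Lemmas 6.2 and 6.3 would give
$$\epsilon\le\frac{90m^2}\kappa\exp\Big(\frac m{400}+\frac m{1000}-\frac m{48}\Big)\le e^{-m/100}\le\epsilon^2 .$$
This is a contradiction. ∎

*Proof of Theorem 3.2.* The first claim is Lemma 5.4, since $s\le q_0^2$.

For the second, suppose first that $r\ge2/3$. Then $J\le-\frac19+\frac54p^2<0$ for small $q_0$, so $\nu(321)<0$. For each $r_1\in[r_*+\eta,2/3]$, Lemma 5.3 and (11) give a decreasing word with $h<0$ at $(r_1,0)$. By continuity, $h<0$ on that word in a neighborhood of $(r_1,0)$. Finitely many such neighborhoods cover the interval, and this yields $q_0$. ∎

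## 9 Conclusions and Future Directions

We have determined, up to a constant factor in the width, how sharp the pieces of a Mallows model must be, and we have found the constant at low noise. The same threshold governs whether a mixture can be identified without bounding the number of components of its rivals.

Several questions remain open. We do not know the sharp constant as $q\to1$, nor whether the parameters $p<q$ that refine $q$ always form an interval. The constant $n_0$ in Theorem 3.3 comes from a compactness argument, and the theorem gives no sample bound. It would be interesting to have an efficient test of homogeneity against all rival mixtures in this regime.

## References

[1] C. L. Mallows. Non-null ranking models I. *Biometrika* 44, 1957.

[2] P. Awasthi, A. Blum, O. Sheffet and A. Vijayaraghavan. Learning mixtures of ranking models. *NIPS*, 2014. arXiv:1410.8750.

[3] A. Liu and A. Moitra. Efficiently learning mixtures of Mallows models. *FOCS*, 2018. arXiv:1808.05731.

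[4] C. Mao and Y. Wu. Learning mixtures of permutations: groups of pairwise comparisons and combinatorial method of moments. *Ann. Statist.* 50, 2022.

[5] D. Zagier. Realizability of a model in infinite statistics. *Comm. Math. Phys.* 147, 1992.

[6] F. Chierichetti, A. Dasgupta, R. Kumar and S. Lattanzi. On learning mixture models for permutations. *ITCS*, 2015.

[7] D. Le, N. Bariletto, A. Rinaldo and N. Ho. Partial differential equation barriers to identifiability in infinite mixture models. arXiv:2608.08597, 2026.

[8] N. N. Nguyen and X. Nguyen. Identifiability of infinite location-scale Gaussian mixtures. arXiv:2611.29836, 2026.

[9] D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.* 24, 1953.

[10] M. Bożejko and R. Speicher. Completely positive maps on Coxeter groups, deformed commutation relations, and operator spaces. *Math. Ann.* 300, 1994.

[11] S. Meljanac and D. Svrtan. Study of Gram matrices in Fock representation of multiparametric canonical commutation relations, extended Zagier's conjecture, hyperplane arrangements and quantum groups. *Math. Commun.* 1, 1996.

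[12] A. D. Scott and A. D. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *J. Stat. Phys.* 118, 2005.

[13] A. D. Sokal. The leading root of the partial theta function. *Adv. Math.* 229, 2012. arXiv:1106.1003.

[14] G. Gasper and M. Rahman. *Basic Hypergeometric Series*, 2nd edition. Cambridge University Press, 2004.

[15] V. P. Kostov and B. Shapiro. Hardy-Petrovitch-Hutchinson's problem and partial theta function. *Duke Math. J.* 162, 2013. arXiv:1106.6262.
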